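# Follow-the-Perturbed-Leader with Held Losses: Adversarial Bandits without Importance Weights and the Optimality of Tail Index One

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether Follow-the-Perturbed-Leader (FTPL) needs importance weights in adversarial $K$-armed bandits. We replace every unobserved loss by the last loss observed for the same arm, so the policy neither computes nor resamples its arm-selection probabilities. The outcome is governed by the tail index $\alpha$ of the perturbation. The Fréchet-type distributions with $\alpha>1$, which Lee et al. (2024) proved minimax optimal under geometric resampling, now have regret $\Theta(K^{1/(\alpha+1)}T^{\alpha/(\alpha+1)})$ for large $T$ at their best constant learning rate. In contrast, an explicit perturbation with the boundary index $\alpha=1$ achieves $\mathcal O(\sqrt{KT\log T})$ regret against adaptive adversaries. We prove a lower bound of $\Omega(\sqrt{KT\log(T/K)})$ for every perturbation distribution and every constant learning rate. Finally, if old observations fade slowly, the regret is $\mathcal O(\sqrt{KT\log(T/\delta)})$ with probability $1-\delta$, which at $\delta=1/T$ is optimal among all policies.

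## 1 Introduction

A bandit agent repeatedly chooses one of $K$ arms and sees the loss of that arm only. When an adversary chooses the losses, the minimax regret over $T$ rounds is $\Theta(\sqrt{KT})$ (Auer et al., 2002; Audibert and Bubeck, 2009). The standard way to compensate for the missing feedback is to divide each observed loss by the probability of observing it.

This division is awkward for FTPL, which plays the leader after random perturbations and never computes that probability. Geometric resampling (Neu and Bartók, 2016) estimates its inverse by redrawing the perturbations until the played arm wins again. With this estimator, Honda et al. (2023) obtained $\mathcal O(\sqrt{KT})$ regret from the Fréchet distribution with shape 2. Lee et al. (2024) extended the bound to a broad class of Fréchet-type distributions with any index $\alpha>1$, and showed Best-of-Both-Worlds (BOBW) guarantees at $\alpha=2$. Chen et al. (2025) reduced the expected number of redraws per round from $K$ to $\mathcal O(\log K)$. Resampling remains part of recent FTPL policies (Lee et al., 2026; Lee and Yoo, 2026).

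However, FTPL already redraws its perturbations once per round. If the agent keeps charging an arm its last observed loss until it plays that arm again, then each observation is multiplied by a waiting time, as in geometric resampling. **Can the passage of time replace resampling, and if so, for which perturbations?** The difficulty is that the waiting time is not geometric. A large held loss makes the arm less likely to be played, and so prolongs its own life.

The closest earlier idea is the Counting Asleep Times estimator of Neu and Valko (2014), which repeats the last loss of an action while the action is unavailable. There the waiting time has a fixed law set by the environment, and resampling is still used for the agent's own randomization. Wei and Luo (2018) and Bubeck et al. (2019) use last observed losses as predictions, together with an importance-weighted correction. The LB-Prod policy of Zimmert and Marinov (2024) attains $\mathcal O(\sqrt{KT\log T})$ regret without importance-weighted losses, but it stores its selection probabilities and uses them in every update.

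**Contribution.** We show that holding the last observation suffices when the perturbation has tail index one. To our knowledge, this is the first FTPL policy with $\tilde{\mathcal O}(\sqrt{KT})$ adversarial regret that uses neither selection probabilities nor resampling. It draws one perturbation vector per round, takes $\mathcal O(K)$ worst-case time per round, and keeps its loss estimates in $[0,1]$.

We also determine the price of this simplicity for constant learning rates. The pseudo-regret necessarily loses a factor $\sqrt{\log T}$ when $T\ge K^2$, BOBW is impossible, and every other tail index loses a power of $T$. For regret bounds that hold with probability $1-1/T$, a variant of the policy loses only a constant factor.

## 2 Preliminaries

This section fixes the setting, the policy and the perturbations.

### 2.1 Problem formulation

Throughout, $T\ge K\ge2$. In round $t$ the adversary picks $\ell_t\in[0,1]^K$, possibly depending on earlier rounds. The agent then plays $I_t\in[K]$ and observes $\ell_{t,I_t}$. The pseudo-regret is
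$$\mathcal R(T)=\mathbb E\Big[\sum_{t=1}^T\ell_{t,I_t}\Big]-L^*,\qquad L^*=\min_i\mathbb E\Big[\sum_{t=1}^T\ell_{t,i}\Big],$$
and $i^*$ denotes a minimizer. We write $\mathbb E_t$ for expectation given $\ell_t$ and all earlier rounds, $e_i$ for the $i$-th unit vector, and $\mathbf 1$ for the all-one vector.

### 2.2 Follow-the-Perturbed-Leader with held losses

> **Algorithm 1: FTPL with held losses**
>
> **Input:** distribution $\mathcal D$, nonincreasing learning rates $\eta_t>0$, fading rate $\gamma\in[0,1]$.
>
> **Initialization:** $h_1=\frac12\mathbf 1$ and $H_0=0$.
>
> For $t=1,\dots,T$:
> 1. Set $H_t=H_{t-1}+h_t$ and draw $r_{t,1},\dots,r_{t,K}$ i.i.d. from $\mathcal D$.
> 2. Play $I_t\in\arg\min_i\{H_{t,i}-r_{t,i}/\eta_t\}$, breaking ties uniformly at random.
> 3. Set $h_{t+1,I_t}=\ell_{t,I_t}$, and $h_{t+1,j}=h_{t,j}-\gamma(1+h_{t,j})$ for $j\ne I_t$.

**Except in Theorem 3 and its proof, we take $\gamma=0$.** Then $h_{t,i}$ is the last observed loss of arm $i$, or $1/2$ if there is none.

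Arm $i$ is played with probability $w_{t,i}=\phi_i(\eta_tH_t)$, where $\phi_i(\lambda)$ is the probability that $i$ is the selected minimizer of $\lambda_j-r_j$. The map $\phi$ is symmetric in the arms and invariant under adding multiples of $\mathbf 1$. Moreover, $\phi_i$ is nondecreasing in $\lambda_j$ for $j\ne i$. Consequently, for $\lambda,d\in\mathbb R^K$,
$$\phi_i(\lambda+d)\ \ge\ \phi_i\big(\lambda+(d_i-\min\nolimits_jd_j)\,e_i\big).\tag{1}$$

### 2.3 Fréchet-type perturbations

Let $F$, $\bar F=1-F$ and $f$ denote the distribution function, tail and density of $\mathcal D$.

**Definition 1.** For $\alpha>0$, the class $\mathfrak P_\alpha$ consists of the distributions on $[1,\infty)$ that have a density and satisfy, for some constants $A_1,A_2,\rho>0$,
$$A_1x^{-\alpha}\le\bar F(x)\le A_2x^{-\alpha},\qquad xf(x)\le\rho\bar F(x)\qquad(x\ge1).$$

Up to a shift, which does not affect the policy, $\mathfrak P_\alpha$ contains the class $\mathfrak D_\alpha$ of Lee et al. (2024). The first condition follows from their assumption that the $(1-1/k)$-quantile is $\Theta(k^{1/\alpha})$, and the second holds with their constant $\rho_1$.

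To obtain the right dependence on $K$, we use the distribution $\mathcal Q_K$ of
$$r=\frac1{K\xi}-\log\xi,\qquad\xi\sim\mathrm{Exp}(1).$$
Here $1/\xi$ is Fréchet with shape 1 and $-\log\xi$ is Gumbel. The tail is asymptotic to $1/(Kx)$, so $\mathcal Q_K$ has index one and infinite mean. It can be viewed as a perturbation analogue of the entropy plus log-barrier regularizer of Bubeck et al. (2018).

## 3 Main result

We begin with the guarantee for index one.

**Theorem 2.** Algorithm 1 with $\mathcal Q_K$ and $\eta_t=\sqrt{\log(eKt)/(60Kt)}$ satisfies, against every adaptive adversary,
$$\mathcal R(T)\le16\sqrt{KT\log(eKT)}+K.$$
With a constant learning rate $\eta\le1/(30K)$, it satisfies
$$\mathcal R(T)\le\frac{\log(eKT)}\eta+30\eta KL^*+2K.\tag{2}$$

Tuning (2) to a known value of $L^*$ gives the small-loss bound $\mathcal O(\sqrt{KL^*\log T}+K\log T)$.

A high-probability bound follows by letting old observations fade. Fading plays the role of implicit exploration (Kocák et al., 2014; Neu, 2015), again without access to $w_t$.

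**Theorem 3.** Let $\delta\in(0,1)$ and suppose that $\gamma=\sqrt{\log(2K/\delta)/(KT)}\le1$. Algorithm 1 with $\mathcal Q_K$, this $\gamma$, and the rates $\eta_t$ of Theorem 2 satisfies, with probability at least $1-\delta$,
$$\sum_{t=1}^T\ell_{t,I_t}-\min_i\sum_{t=1}^T\ell_{t,i}\le39\sqrt{KT\log(eKT)}+7\sqrt{KT\log(2K/\delta)}+2K.$$

For small $\delta$ and $T\gtrsim K\log(1/\delta)$, every policy suffers regret $\Omega(\sqrt{KT\log(1/\delta)})$ with probability at least $\delta$ on some loss sequence (Gerchinovitz and Lattimore, 2016). In that range, Theorem 3 is therefore optimal up to a constant whenever $\delta\le1/T$.

Next we show that no choice of perturbation removes the logarithm from Theorem 2. Let $W$ be the supremum of $\mathcal R(T)$ over loss sequences fixed in advance. Let $R_0$ be the regret when $\ell_t=(0,\frac12,\dots,\frac12)$ in every round.

**Theorem 4.** There is a universal constant $c>0$ with the following property. For any distribution $\mathcal D$ on $\mathbb R$ and any constant learning rate, both of which may depend on $K$ and $T$,
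$$W\ge c\sqrt{KT\log(T/K)}.$$
Moreover, either $W\ge cT$ or
$$R_0\,W\ge c\,KT\log(T/W).\tag{3}$$

Thus the best regret of FTPL with held losses and a constant rate is $\Theta(\sqrt{KT\log T})$ for $T\ge K^2$.

The trade-off (3) excludes BOBW. Indeed, $R_0$ is the regret on a stochastic instance with gaps $1/2$, and $R_0=\mathcal O(K\log T)$ forces $W=\Omega(T/\log T)$. Conversely, (2) gives $R_0W=\mathcal O(KT\log T)$ for every $\eta$ between $\sqrt{\log(eKT)/(KT)}$ and $1/(30K)$.

The last theorem describes the dependence on the tail index. We write $W(\eta)$ to display the constant learning rate.

**Theorem 5.** Let $\mathcal D\in\mathfrak P_\alpha$, and allow the implied constants to depend on $\mathcal D$.

1. If $\alpha>1$, then $W(\eta)=\Omega\big(\min\{T,\ K^{1/\alpha}/\eta+(\eta T)^\alpha\}\big)$. Against every adaptive adversary, $\mathcal R(T)=\mathcal O\big(K^{1/\alpha}/\eta+(\eta T)^\alpha+\eta KT+K\big)$. In particular,
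$$\inf_\eta W(\eta)=\Theta\Big(K^{\frac1{\alpha+1}}T^{\frac\alpha{\alpha+1}}\Big)\qquad\text{for }T\ge K^{\frac{\alpha+1}{\alpha-1}}.$$
2. If $\alpha=1$ and $K$ is fixed, then $\inf_\eta W(\eta)=\Theta(\sqrt{T\log T})$.
3. If $\alpha<1$ and $K$ is fixed, then $\inf_\eta W(\eta)=\Omega\big(T^{(2-\alpha)/(3-\alpha)}\big)$.

The exponent of $T$ exceeds $1/2$ for every $\alpha\ne1$, although we do not claim that part 3 is tight. Index 2, the preferred choice under geometric resampling, yields only $K^{1/3}T^{2/3}$. The Gumbel distribution, which gives exponential weights, has $W=\Omega(T/\log T)$ at every constant rate (Appendix E).

## 4 Proof outline

We first prove Theorem 2 from three lemmas, and then turn to the lower bounds. All proofs omitted here are given in the appendices.

### 4.1 Regret decomposition

The vector $h_t$ is known before $I_t$ is chosen. On the held losses, the policy is therefore *being* the perturbed leader, and the usual stability term does not arise. The agent's real and held losses differ by a telescoping sum. What remains is the bias of the held losses of the single arm $i^*$.

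**Lemma 6.** Suppose that the support of $\mathcal D$ is unbounded above. Then
$$\mathcal R(T)\le\frac K2+\mathbb E\sum_{t=1}^T\big(\langle w_t,h_t\rangle-h_{t,i^*}\big)+B,\tag{4}$$
where
$$B:=\mathbb E\sum_{t=1}^T(h_{t,i^*}-\ell_{t,i^*})\le\frac K2+\mathbb E\sum_{t=2}^Th_{t,i^*}\Big(\frac1{w_{t,i^*}}-\frac1{w_{t-1,i^*}}\Big).\tag{5}$$

We call the sum in (4) the penalty term and the last sum in (5) the stability term.

### 4.2 Stability term

By (5), we need $1/\phi_i$ to be Lipschitz in $\lambda_i$. Since $1/\phi_i$ grows like $\lambda_i^\alpha$, this is where the threshold $\alpha=1$ comes from.

**Lemma 7.** For $\mathcal Q_K$ and every $\lambda\in\mathbb R^K$,
$$\frac\partial{\partial\lambda_i}\frac1{\phi_i(\lambda)}\le15K.$$
For $\mathcal D\in\mathfrak P_\alpha$ with $\alpha\ge1$, the function $1/\phi_i$ is locally Lipschitz in $\lambda_i$. Its derivative is $\mathcal O(K+g^{\alpha-1})$ for almost every $\lambda_i$, where $g=\lambda_i-\min_j\lambda_j$.

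### 4.3 Penalty term

Perturbations of index one have infinite mean. Truncating the be-the-leader bound before taking expectations shows that they cost only a logarithm.

**Lemma 8.** For every sequence $h_1,\dots,h_T\in[-1,1]^K$ and every arm $i$,
$$\sum_{t=1}^T\big(\langle w_t,h_t\rangle-h_{t,i}\big)\le\mathbb E_r\min\Big\{2T,\frac{\max_jr_j-r_i}{\eta_T}\Big\}.$$
For $\mathcal Q_K$ and $\eta_T\le1/2$, the right-hand side is at most $\log(eKT)/\eta_T$.

### 4.4 Proof of Theorem 2

The stated rates are nonincreasing and below $1/2$. Also $t\eta_t$ is increasing, so $(t-1)(\eta_{t-1}-\eta_t)\le\eta_t$. Hence any two coordinates of
$$\eta_tH_t-\eta_{t-1}H_{t-1}=\eta_th_t-(\eta_{t-1}-\eta_t)H_{t-1}$$
differ by at most $2\eta_t$. By (1) and Lemma 7,
$$\frac1{w_{t,i}}-\frac1{w_{t-1,i}}\le30K\eta_t.\tag{6}$$
Lemmas 6 and 8 now give
$$\mathcal R(T)\le K+\frac{\log(eKT)}{\eta_T}+30K\sum_{t=1}^T\eta_t\le K+2\sqrt{60\,KT\log(eKT)},$$
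which proves the first claim.

For a constant rate, the right-hand side of (6) improves to $15K\eta$. Then (5) reads $B\le K/2+15\eta K(L^*+B)$. Since $15\eta K\le1/2$, we obtain $B\le K+30\eta KL^*$, and (2) follows. ∎

### 4.5 Proof of Theorem 4

Give arms $2,\dots,K$ the loss $1/2$ in every round. Give arm 1 the loss $(1+x_t)/2$, where $x_t\in\{-1,1\}$. Define
$$y_t=2h_{t,1}-1,\qquad S_t=\sum_{s\le t}y_s,\qquad\psi(s)=\phi_1\big(\tfrac{\eta s}2e_1\big),\qquad b(s)=1-\psi(s).$$
Then $\psi$ is nonincreasing, $\psi(0)=1/K$ and $w_{t,1}=\psi(S_t)$.

The process $S_t$ is a persistent walk on the integers with $S_1=y_1=0$. With probability $\psi(S_t)$ its next step is $y_{t+1}=x_t$, and otherwise it repeats the step $y_t$. For any random sequence $(x_t)$ drawn before play, the regret against arm 1 gives
$$-\mathbb E\sum_{t=1}^Tx_t\,b(S_t)\le2W.\tag{7}$$

We also use the standard lower bound of Auer et al. (2002, Theorem 5.1): for $T\ge K$, every policy has $W\ge\sqrt{KT}/20$. Hence
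$$K\le400W^2/T,\qquad\text{and so }\ 2\le K\le W\ \text{ whenever }W\le T/400.\tag{8}$$

**Lemma 9.** $\displaystyle 2W\ge2R_0\ge\sum_{s=0}^{T-1}b(-s)\ge(K-1)\sum_{s=0}^{T-1}\psi(s)$.

**Lemma 10.** If $W\le T/400$, then $\psi(\lfloor T/6\rfloor)\ge1/(24W)$.

The key step shows that small regret forces $\psi$ to dominate a tail of index one over a whole range of scales.

**Lemma 11.** Every integer $g$ with $1800W\le g\le T/168$ satisfies
$$\psi(g)\ge\frac T{2\cdot10^5\,Wg}.$$

Its proof shows that, up to a boundary term, the bias of the held losses equals the expected total variation of $1/\psi(S_t)$. Coin flips with a weak drift make the walk cross each level many times, so any fast growth of $1/\psi$ turns into regret.

Suppose now that $W<cT$ for a sufficiently small $c$. The sum of $1/g$ over the range in Lemma 11 is at least $\log\frac T{168\cdot1801W}\ge\frac12\log(T/W)$. Lemma 9 then gives (3).

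Since $R_0\le W$, it follows that $W^2\ge cKT\log(T/W)$. If $W\le K^{1/4}T^{3/4}$, then $\log(T/W)\ge\frac14\log(T/K)$, and the first claim follows after decreasing $c$. The remaining cases, $W>K^{1/4}T^{3/4}$ and $W\ge cT$, follow from $T\ge K^{1/4}T^{3/4}\ge\sqrt{KT\log(T/K)}$. ∎

This argument uses only the three properties of $\phi$ listed before (1). It therefore also covers exchangeable dependent perturbations.

## 5 Conclusion

FTPL can learn in adversarial bandits by treating the last observation of each arm as its current loss. The tail index that makes this work is $\alpha=1$, just outside the range studied under geometric resampling. Among constant learning rates, the resulting $\sqrt{KT\log T}$ rate cannot be improved by any perturbation when $T\ge K^2$. Our lower bounds do not cover varying or data-dependent learning rates, and we do not know whether those can remove the logarithm or restore BOBW.

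## Appendix A. Proofs for the decomposition and the penalty

### A.1 Proof of Lemma 6

Only the played coordinate of $h_t$ changes, so
$$\sum_{t=1}^T(\ell_{t,I_t}-h_{t,I_t})=\sum_{j=1}^K(h_{T+1,j}-h_{1,j})\le\frac K2.$$
Together with $\mathbb E_t[h_{t,I_t}]=\langle w_t,h_t\rangle$, this gives (4).

For (5), drop the subscript $i^*$. The vectors $\eta_tH_t$ are bounded and the support of $\mathcal D$ is unbounded above, so $w_1,\dots,w_T$ are bounded away from zero. From $\mathbb E_t[h_{t+1}]=h_t+w_t(\ell_t-h_t)$ we get
$$B=\mathbb E\sum_{t=1}^T\frac{h_t-h_{t+1}}{w_t}=\mathbb E\Big[\frac{h_1}{w_1}+\sum_{t=2}^Th_t\Big(\frac1{w_t}-\frac1{w_{t-1}}\Big)-\frac{h_{T+1}}{w_T}\Big].$$
Finally, $h_1/w_1=K/2$ and $h_{T+1}\ge0$. ∎

### A.2 Proof of Lemma 8

Fix $r\in\mathbb R^K$, let $J_t$ minimize $H_{t,j}-r_j/\eta_t$, and put $1/\eta_0=0$. Then $J_t$ minimizes the sum of the first $t$ vectors $g_s=h_s-(\eta_s^{-1}-\eta_{s-1}^{-1})r$. The be-the-leader inequality (Kalai and Vempala, 2005), which is immediate by induction, states that $\sum_tg_{t,J_t}\le\sum_tg_{t,i}$. Therefore
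$$\sum_t(h_{t,J_t}-h_{t,i})\le\sum_t(\eta_t^{-1}-\eta_{t-1}^{-1})(r_{J_t}-r_i)\le\frac{\max_jr_j-r_i}{\eta_T}.$$
The left-hand side is also at most $2T$. Averaging over $r$ and the tie-breaking, under which $J_t$ has law $w_t$, proves the first claim.

For $\mathcal Q_K$, let $\xi_j$ generate $r_j$ and put $\xi_{\min}=\min_j\xi_j$. Then
$$\max_jr_j-r_i\le\frac1{K\xi_{\min}}+\log\frac{\xi_i}{\xi_{\min}}.$$
Since $K\xi_{\min}\sim\mathrm{Exp}(1)$, the second term is nonnegative with mean $\log K$. For the first term, $2\eta_TT\le T$ and
$$\mathbb E\min\{T,1/\xi\}=\int_0^T(1-e^{-1/x})\,dx\le1+\log T.$$
Adding the two contributions and dividing by $\eta_T$ completes the proof. ∎

## Appendix B. Proof of Lemma 7: stability

Let $M=\max_{j\ne i}(r_j-\lambda_j)$. The density $f$ is bounded in both cases, so $\phi_i$ is Lipschitz in $\lambda_i$, and
$$\phi_i(\lambda)=\mathbb E\bar F(\lambda_i+M),\qquad-\partial_i\phi_i(\lambda)=\mathbb Ef(\lambda_i+M).\tag{9}$$
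The second identity holds for almost every $\lambda_i$, and everywhere if $f$ is continuous.

### B.1 The distribution $\mathcal Q_K$

Let $\Lambda:\mathbb R\to(0,\infty)$ be the inverse of the decreasing bijection $\xi\mapsto1/(K\xi)-\log\xi$. Then
$$F=e^{-\Lambda},\qquad-\Lambda'=\frac{K\Lambda^2}{1+K\Lambda}=\frac{k(K\Lambda)}K,\qquad\text{where }k(x)=\frac{x^2}{1+x}.$$
Since $\Lambda e^{-\Lambda/2}\le1-e^{-\Lambda}$, the density $f=-\Lambda'e^{-\Lambda}$ satisfies
$$f\le K\bar F^2\qquad\text{and}\qquad f\le\bar F.\tag{10}$$
By (9) and (10), it suffices to prove
$$\mathbb E\big[\bar F(\lambda_i+M)^2\big]\le15\,\big(\mathbb E\bar F(\lambda_i+M)\big)^2.\tag{11}$$

We have $\Pr[M\le z]=e^{-G(z)}$, where $G(z)=\sum_{j\ne i}\Lambda(z+\lambda_j)$ is a decreasing bijection from $\mathbb R$ to $(0,\infty)$. Thus $M$ has the law of $G^{-1}(\xi)$ with $\xi\sim\mathrm{Exp}(1)$.

The function $k$ is convex and $k(0)=0$. Jensen's inequality with $K$ terms, one of them zero, gives
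$$-G'(z)=\frac1K\sum_{j\ne i}k\big(K\Lambda(z+\lambda_j)\big)\ge k(G(z)).$$
Hence $-(G^{-1})'(x)\le1/k(x)=1/x+1/x^2$.

Define the increasing functions
$$p(x)=\bar F\big(\lambda_i+G^{-1}(x)\big),\qquad v(x)=xe^{-1/x}.$$
Using $f\le\bar F$, we get $(\log p)'\le1/x+1/x^2=(\log v)'$. So $p/v$ is continuous and nonincreasing.

Let $\tilde p=p/\mathbb Ep(\xi)$ and $\tilde v=v/\mathbb Ev(\xi)$. These have equal means, so there is an $x_0$ with $\tilde p\ge\tilde v$ on $(0,x_0]$ and $\tilde p\le\tilde v$ on $[x_0,\infty)$. Since $\tilde p+\tilde v$ is increasing,
$$\mathbb E[\tilde p^2-\tilde v^2]=\mathbb E\Big[(\tilde p-\tilde v)\big(\tilde p+\tilde v-\tilde p(x_0)-\tilde v(x_0)\big)\Big]\le0.$$

It remains to bound $\mathbb E\tilde v^2$. We have $\mathbb Ev(\xi)^2\le\mathbb E\xi^2=2$. Jensen's inequality for the probability density $xe^{-x}$ gives
$$\mathbb Ev(\xi)=\int_0^\infty e^{-1/x}\,xe^{-x}dx\ge\exp\Big(-\int_0^\infty e^{-x}dx\Big)=\frac1e.$$
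Therefore $\mathbb E\tilde p^2\le2e^2<15$, which is (11). ∎

### B.2 Distributions in $\mathfrak P_\alpha$

If $g>0$, then $\lambda_i+M\ge1+g$, because all perturbations are at least 1. Since $f$ vanishes below 1, equation (9) and Definition 1 give, for every $g\ge0$,
$$-\partial_i\phi_i\le\frac{\rho\,\phi_i}{1+g}.$$

Put $z=(2A_2K)^{1/\alpha}\ge1$. By a union bound, all $r_j$ with $j\ne i$ are at most $z$ with probability at least $1/2$. On this event, arm $i$ is selected whenever $r_i>g+z$. Thus, for every $\alpha>0$,
$$\phi_i(\lambda)\ge\tfrac12A_1(g+z)^{-\alpha}.\tag{12}$$
For $\alpha\ge1$, we conclude that
$$\partial_i\frac1{\phi_i}\le\frac{2\rho(g+z)^\alpha}{A_1(1+g)}=\mathcal O(K+g^{\alpha-1}).\qquad∎$$

## Appendix C. Proof of Theorem 3: high-probability bound

With fading, $h_t\in[-1,1]^K$. The telescoping identity of Appendix A.1 becomes
$$\sum_t\ell_{t,I_t}\le\sum_th_{t,I_t}+\frac K2+2\gamma KT.$$
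Apply the Azuma–Hoeffding inequality to $h_{t,I_t}-\langle w_t,h_t\rangle$, and then Lemma 8. With probability at least $1-\delta/2$, every arm $i$ satisfies
$$\sum_t\ell_{t,I_t}\le\sum_th_{t,i}+\frac K2+2\gamma KT+\sqrt{2T\log(2/\delta)}+\frac{\log(eKT)}{\eta_T}.\tag{13}$$

Now fix $i$ and drop its subscript. Put $q_t=w_t+\gamma(1-w_t)$ and $Z_t=(h_{t+1}-\mathbb E_th_{t+1})/q_t$. The update rule gives
$$\mathbb E_th_{t+1}-h_t=q_t(\ell_t-h_t)-\gamma(1-w_t)(1+\ell_t),$$
and hence
$$h_t-\ell_t\le\frac{h_t-h_{t+1}}{q_t}+\Big(Z_t-\frac{\gamma(1-w_t)}{q_t}\Big).\tag{14}$$

*Second term of (14).* The two possible values of $h_{t+1}$ differ by at most 2, and $q_t\ge\max\{w_t,\gamma\}$. So $|Z_t|\le2/\gamma$ and $\mathbb E_tZ_t^2\le4(1-w_t)/q_t$. Using $e^x\le1+x+x^2$ for $|x|\le1$,
$$\mathbb E_t\exp\Big(\frac\gamma4\Big(Z_t-\frac{\gamma(1-w_t)}{q_t}\Big)\Big)\le1.$$
By Markov's inequality, these terms sum to at most $(4/\gamma)\log(2K/\delta)$ with probability at least $1-\delta/(2K)$.

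*First term of (14).* The range of $h_t$ has doubled, so (6) holds with $60K\eta_t$. Consequently,
$$\frac1{q_t}-\frac1{q_{t-1}}=\frac{(1-\gamma)(w_{t-1}-w_t)}{q_tq_{t-1}}\le\max\Big\{0,\frac1{w_t}-\frac1{w_{t-1}}\Big\}\le60K\eta_t.$$
Summation by parts with $1+h_t\in[0,2]$ and $1/q_1\le K$ bounds the sum of these terms by $\frac32K+120K\sum_t\eta_t$.

Take a union bound over $i$ and combine with (13). The terms involving learning rates total at most $5\sqrt{60KT\log(eKT)}$. The terms involving $\gamma$ or $\delta$ total at most $7\sqrt{KT\log(2K/\delta)}$. The remaining terms total $2K$. ∎

## Appendix D. Regret lower bounds

We use the notation of Section 4.5 and put $n=\lfloor T/6\rfloor$. When $W\le T/400$, (8) gives $T\ge800$, so $n\ge T/7$.

### D.1 Proof of Lemma 9

Take $x_t=-1$ for all $t$. Since $S_t\ge-(t-1)$ and $b$ is nondecreasing,
$$2R_0=\mathbb E\sum_{t=1}^Tb(S_t)\ge\sum_{s=0}^{T-1}b(-s).$$
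For $s\ge0$, inequality (1) and symmetry give
$$b(-s)=\sum_{j\ge2}\phi_j\big(-\tfrac{\eta s}2e_1\big)\ge\sum_{j\ge2}\phi_j\big(\tfrac{\eta s}2e_j\big)=(K-1)\psi(s).\qquad∎$$

### D.2 Proof of Lemma 10

Take $x_t=1$ for $t\le2n$ and $x_t=-1$ afterwards. Let $\tau$ be the first round in which arm 1 is played, continuing the process past $T$ if necessary. Until then $S_t=0$, so $\tau$ is geometric with mean $K$. Since $K\le T/400\le n/2$, we have $\Pr[\tau\le n]\ge1/2$.

Suppose that $\tau\le2n$. Then $S_t=\max\{t-\tau,0\}$ for $t\le2n+1$. Write $s_1=S_{2n+1}=2n+1-\tau$. Let $N$ count the rounds from $2n+1$ through the first play of arm 1 after round $2n$, capped at $2n$.

In these $N$ rounds we have $S_t\ge s_1$, so $b(S_t)\ge1/2$. For $k=1,\dots,s_1$, the round $2n+N+k$ is at most $T$ and satisfies
$$S_{2n+N+k}\ge s_1-k=S_{2n+1-k}.$$
In (7), these later rounds therefore cancel the negative contributions of rounds $\tau,\dots,2n$. The rounds before $\tau$ contribute at least $-\tau$. When $\tau>2n$, the whole sum is also at least $-\tau$. Hence
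$$2W\ge\tfrac12\mathbb E\big[N\,\mathbf 1\{\tau\le n\}\big]-K.$$

On $\{\tau\le n\}$ we have $s_1\ge n$, so the conditional mean of $N$ is at least
$$\sum_{k=0}^{2n-1}(1-\psi(n))^k\ge\tfrac12\min\{2n,1/\psi(n)\}.$$
Thus $\min\{2n,1/\psi(n)\}\le8(2W+K)\le24W$. Since $2n\ge2T/7>24W$, the claim follows. ∎

### D.3 Proof of Lemma 11

The existence of $g$ implies $W\le T/400$. By Lemma 10, the nondecreasing function $m(s)=1/\psi(s)$ is at most $24W$ for $s\le n$.

Put $\varepsilon=12g/n\le1/2$. Let $x_1,\dots,x_n$ be i.i.d. signs with mean $\varepsilon$, and let $x_t=-1$ afterwards.

**Step 1: the bias is small.** For $t\le n$, the sign $x_t$ is independent of $S_t$, so $\mathbb E[x_tb(S_t)]\le\varepsilon$. Also $S_{n+k}\ge S_n-k$, and at least $n$ rounds remain after round $n$. By Lemma 9,
$$\sum_{t>n}b(S_t)\ge\sum_{0\le s<S_n}(1-\psi(s))\ge S_n-2W.$$
Substituting into (7) gives
$$\mathbb ES_n-\varepsilon n\le4W.\tag{15}$$

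**Step 2: the bias controls a total variation.** Consider the Markov chain $(S_t,y_t)$ driven by i.i.d. signs forever. It agrees with the actual process through time $n+1$, and
$$\mathbb E[y_{t+1}\mid S_t,y_t]=y_t+\psi(S_t)(\varepsilon-y_t).$$
Let $V_k=\sum_{t=2}^k|m(S_t)-m(S_{t-1})|$. Because $m$ is nondecreasing and $y_t=S_t-S_{t-1}\in\{-1,0,1\}$, the $t$-th summand equals $y_t(m(S_t)-m(S_{t-1}))$.

Let $\sigma\ge1$ be a bounded stopping time with $S_t\le n$ for all $t\le\sigma$. Summation by parts and $y_1=0$ give
$$\mathbb E[S_\sigma-\varepsilon\sigma]=\mathbb E\sum_{t\le\sigma}m(S_t)(y_t-y_{t+1})=\mathbb E\big[V_\sigma-m(S_\sigma)y_{\sigma+1}\big]\ge\mathbb EV_\sigma-24W.\tag{16}$$
Taking $\sigma=n$ and using (15), we obtain
$$\mathbb EV_n\le28W.\tag{17}$$

Next let $\theta$ be the first time at which $S_t=2g+1$. Taking $\sigma=\min\{\theta,k\}$ in (16) and letting $k\to\infty$ gives $\varepsilon\,\mathbb E\theta\le2g+1+24W\le3g$. Hence $\theta$ is almost surely finite, and
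$$\Pr[\theta>n]\le1/4.\tag{18}$$

**Step 3: each level is crossed many times.** For $1\le j\le2g$, define
$$A_j=\sum_{s=j}^{2g}\psi(s),\qquad a_j=\min\{1/\varepsilon,A_j\},\qquad a_{2g+1}=0.$$
Fix $j$. Let $u(s)$ and $v(s)$ be the probabilities of reaching $2g+1$ before $j-1$ from the states $(s,1)$ and $(s,-1)$, respectively. Thus $u(2g+1)=1$ and $v(j-1)=0$. Write $\pi=u(j)$.

At position $s$, an upward-moving walk reverses with probability $q_s=\psi(s)(1-\varepsilon)/2$. A downward-moving walk reverses with probability $\kappa q_s$, where $\kappa=(1+\varepsilon)/(1-\varepsilon)\le1+4\varepsilon$. With $d_s=u(s+1)-v(s-1)$, the one-step equations for $j\le s\le2g$ are
$$u(s+1)-u(s)=q_sd_s,\qquad v(s)-v(s-1)=\kappa q_sd_s.$$
They imply $v(s-1)=\kappa(u(s)-\pi)$, and so
$$(1-q_s)d_s=u(s)-v(s-1)=\pi-(\kappa-1)(u(s)-\pi)\ge\pi-4\varepsilon.$$
If $\pi>4\varepsilon$, then $1\ge\sum_sq_sd_s\ge(\pi-4\varepsilon)A_j/4$. In either case,
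$$\pi\le4\varepsilon+4/A_j\le8/a_j.$$

By the strong Markov property, the number of steps from $j-1$ to $j$ before time $\theta$ is geometric on $\{1,2,\dots\}$ with parameter $\pi$. It is at most $a_j/32$ with probability at most $\pi a_j/32\le1/4$. Together with (18), this shows that the expected number of such steps by time $n$ is at least $a_j/64$. By (17),
$$\sum_{j=1}^{2g}\big(m(j)-m(j-1)\big)a_j\le64\cdot28W=1792W.\tag{19}$$

**Step 4: summation by parts.** The sequence $a_j$ is nonincreasing and $m(0)=K$. So the left-hand side of (19) equals
$$\sum_{j=1}^{2g}m(j)(a_j-a_{j+1})-Ka_1\ \ge\ \sum_{j=g}^{2g}m(j)(a_j-a_{j+1})-\frac K\varepsilon.$$
By (8) and $g\ge1800W$, we have $K/\varepsilon=Kn/(12g)\le W$. Therefore
$$\sum_{j=g}^{2g}m(j)(a_j-a_{j+1})\le1793W<g.$$

If $A_g<1/\varepsilon$, every summand would equal $m(j)\psi(j)=1$, which is a contradiction. Hence $a_g=1/\varepsilon$, and the sum is at least $m(g)/\varepsilon$. We conclude that
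$$m(g)\le1793W\cdot\frac{12g}n\le2\cdot10^5\,\frac{Wg}T.\qquad∎$$

## Appendix E. Proof of Theorem 5: dependence on the tail index

**Upper bounds.** Let $\alpha\ge1$. Along the segment from $\eta H_{t-1}$ to $\eta H_{t-1}+\eta e_i$, the gap $g$ of Lemma 7 is at most $\eta T$. By (1) and Lemma 7, the stability term is $\mathcal O(\eta KT+(\eta T)^\alpha)$. By Lemma 8, the penalty term is at most
$$\frac1\eta\int_0^{2\eta T}\min\{1,A_2Kx^{-\alpha}\}\,dx.$$
This is $\mathcal O(K^{1/\alpha}/\eta)$ for $\alpha>1$, which proves the upper bound in part 1. For $\alpha=1$ and $\eta\le1$, it is $\mathcal O(K\log(eT)/\eta)$. The choice $\eta=\sqrt{\log(eT)/T}$, together with Theorem 4, proves part 2.

**Lower bound for $\alpha>1$.** All perturbations are at least 1, so for every $\alpha>0$ and $s\ge0$,
$$\psi(s)\le\bar F(1+\eta s/2)\le A_2(1+\eta s/2)^{-\alpha}.\tag{20}$$
Lemma 10 therefore gives $W=\Omega(\min\{T,(\eta T)^\alpha\})$.

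Put $z_0=(2A_2)^{1/\alpha}$. For $0\le s\le2K^{1/\alpha}/\eta$,
$$b(-s)\ge\Pr[r_1\le z_0]\,\Pr\Big[\max_{j\ge2}r_j>(z_0+1)K^{1/\alpha}\Big]\ge\frac12\Big(1-e^{-A_1/(2(z_0+1)^\alpha)}\Big).$$
Lemma 9 then gives $W=\Omega(\min\{T,K^{1/\alpha}/\eta\})$.

The quantities $K^{1/\alpha}/\eta$ and $(\eta T)^\alpha$ coincide when $\eta T=(K^{1/\alpha}T)^{1/(\alpha+1)}$. Their common value is $K^{1/(\alpha+1)}T^{\alpha/(\alpha+1)}\le T$. If $T\ge K^{(\alpha+1)/(\alpha-1)}$, this $\eta$ also satisfies $K\le\eta KT\le(\eta T)^\alpha$. This completes part 1.

**Lower bound for $\alpha<1$.** For fixed $K$, (12) and (20) give $\psi(s)=\Theta((1+\eta s)^{-\alpha})$, uniformly in $\eta$ and $s\ge0$. Hence $\psi(T)=\Omega((g/T)^\alpha\psi(g))$ for $1\le g\le T$.

Unless $W=\Omega(T)$, Lemma 11 applies to $g=\lceil1800W\rceil$. Lemma 9 then yields
$$2W\ge T\psi(T)=\Omega\Big(T\Big(\frac WT\Big)^\alpha\frac T{W^2}\Big).$$
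That is, $W^{3-\alpha}=\Omega(T^{2-\alpha})$, which proves part 3. ∎

**Gumbel perturbations.** Here $\psi(s)=1/(1+(K-1)e^{\eta s/2})$. If $W\le T/400$, Lemma 10 gives $e^{\eta T/14}\le T$, so $\eta\le14\log T/T$. Since $b(-s)\ge1/(1+e)$ for $0\le s\le2/\eta$, Lemma 9 gives $W=\Omega(T/\log T)$.
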